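# SADDLE POINTS THAT TRAP TRUST REGION METHODS ALONG THE MODIFIED GRADIENT PATH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu's nonmonotonic back tracking trust region method takes its trial steps on the optimal path or on the modified gradient path. We determine how far its first order convergence theory extends to second order when the Hessians are exact and the radius is updated by fixed factors. With the optimal path, no infinite run converges to a strict saddle point. With the modified gradient path, a symmetric matrix having a negative eigenvalue is the Hessian at the limit of some infinite run if and only if it is singular. The examples are coercive polynomials of degree eight. They exist already in two variables, for all parameter values and every memory length. When the initial and maximal radii coincide, we also construct a smooth function of four variables and an open set of starting points from which every step is very successful and every accumulation point is a strict saddle.

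Key words: Curvilinear paths, Trust region methods, Saddle points, Second order convergence, Nonmonotonic technique.

## 1. Introduction

An important reason for using a trust region method to minimize a function $f$ on $\mathbb R^n$ is that it can exploit negative curvature. Call a stationary point a *strict saddle* if the Hessian there has a negative eigenvalue. Sorensen [10] and Moré and Sorensen [6] showed that exact or nearly exact trust region steps exclude convergence to such points. Shultz, Schnabel and Byrd [9] extended this to approximate steps whose predicted reduction is at least a multiple of $|\phi_1|\Delta^2$, where $\phi_1<0$ is the least eigenvalue and $\Delta$ is the radius. More recent second order results concern curvilinear searches along shifted Newton steps [1] and general radius rules [8].

Bulteau and Vial [2] minimize the quadratic model along a curve. Zhu [13] combined two of their curves, the optimal path and the modified gradient path, with back tracking and the nonmonotonic test of [3]. He obtained the same first order convergence theorems for both. Each path is computed from a full eigendecomposition, and each has an extra leg along an eigenvector of $\phi_1$ for the hard case. In particular, each reaches the boundary of the trust region whenever $\phi_1<0$. One may therefore expect that both exclude strict saddles.

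The familiar examples do not contradict this expectation. Gradient descent can converge to a saddle along an invariant line [7, Section 1.2.3], but this is the situation that the extra leg addresses. Moreover, gradient descent with small steps avoids strict saddles from almost every starting point [4]. Yuan's example of non-convergence [12] concerns nonstationary accumulation points.

The purpose of this paper is to show that the two paths differ at second order, and to find exactly which limiting Hessians distinguish them. We use exact Hessians and fixed factors for updating the radius.

* An infinite run with the optimal path cannot converge to a strict saddle. With the modified gradient path it cannot converge to a strict saddle whose Hessian is nonsingular (Theorem 4.1).
* No further Hessian can be excluded. Every singular symmetric matrix with a negative eigenvalue occurs at the limit of a run on a coercive polynomial (Theorem 5.1). In the basic planar example the hard case never arises.
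* For smooth functions, and with the initial radius equal to the maximal one, failure can occur from an open set of starting points (Corollary 5.4). It can occur even though the radius is never reduced (Theorem 6.1).

The first statement adapts the standard argument of [9, 10]. The contribution lies in the other two, for which we know of no earlier counterpart. We take the paths in the form given in [13], as the full text of [2] was not available to us.

Section 2 recalls the paths and compares their predicted reductions, and Section 3 states the algorithm. The positive result is proved in Section 4. Section 5 contains the polynomial examples and Section 6 the example with constant radius.

## 2. Curvilinear Paths

Let $g\neq0$, let $B$ be symmetric, and put
$$\operatorname{Pred}(h)=-g^Th-\tfrac12h^TBh .$$
Let $\phi_1\le\dots\le\phi_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $u^1,\dots,u^n$. For a vector $v$ write $v^{(i)}=v^Tu^i$. The norm is Euclidean. The *step of radius $\Delta$* on a path is the point $\delta$ of the path that maximizes $\operatorname{Pred}$ subject to $\|\delta\|\le\Delta$.

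### 2.1. Optimal path

Here $\delta$ maximizes $\operatorname{Pred}$ over the whole ball. By [10], there is $\mu\ge\max\{0,-\phi_1\}$ with
$$(B+\mu I)\delta=-g,\qquad \mu(\Delta-\|\delta\|)=0. \tag{2.1}$$

### 2.2. Modified gradient path

The first leg is the steepest descent curve $\Gamma(t)$, $t\ge0$, of the model:
$$\Gamma(t)^{(i)}=\frac{e^{-\phi_it}-1}{\phi_i}\,g^{(i)}, \tag{2.2}$$
where the quotient is $-t$ if $\phi_i=0$.

If $g^{(i)}\ne0$ for some $i$ with $\phi_i\le0$, this leg is unbounded and is the whole path. Otherwise its limit $\Gamma(\infty)$ is added. If in addition $\phi_1<0$, the path continues along the second leg $\Gamma(\infty)+\tau u^1$, $\tau\ge0$.

Both the norm and $\operatorname{Pred}$ increase strictly along the path. Hence $\delta$ is the unique point of norm $\Delta$ if there is one, and the end point otherwise.

### 2.3. Properties of the paths

For both paths, $\|\delta\|<\Delta$ implies that $\phi_1\ge0$ and $B\delta=-g$. Both satisfy the Cauchy estimate
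$$\operatorname{Pred}(\delta)\ge\widehat\omega\|g\|\min\{\Delta,\|g\|/\|B\|\} \tag{2.3}$$
with an absolute constant $\widehat\omega>0$; see [13, Lemmas 2.3 and 2.4]. They differ in the curvature that they are guaranteed to use. Define
$$\kappa(B)=\begin{cases}|\phi_1| &\text{for the optimal path},\\ \min_i|\phi_i|&\text{for the modified gradient path}.\end{cases}$$

**Lemma 2.1.** *Let $\delta$ be the step of radius $\Delta$ on either path, and let $h=\lambda\delta$ with $0<\lambda\le1$. Then*
$$\operatorname{Pred}(h)\ge-\tfrac12g^Th>0,\qquad \operatorname{Pred}(h)\ge\lambda^2\operatorname{Pred}(\delta). \tag{2.4}$$
*If $\phi_1<0$, then $\|\delta\|=\Delta$ and*
$$\operatorname{Pred}(\delta)\ge\tfrac12\kappa(B)\Delta^2. \tag{2.5}$$

*Proof.* For every $i$,
$$-g^{(i)}\delta^{(i)}\ge\max\{0,\phi_i\}(\delta^{(i)})^2. \tag{2.6}$$
For the optimal path this follows from (2.1). On the curve (2.2) it holds because $g^{(i)}\delta^{(i)}\le0$ and $g^{(i)}+\phi_i\delta^{(i)}=e^{-\phi_it}g^{(i)}$. The second leg changes only a component with $g^{(1)}=0$ and $\phi_1<0$.

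The left side of (2.6) is positive whenever $g^{(i)}\ne0$, so $g^T\delta<0$. Also, (2.6) remains true with $h$ in place of $\delta$. These facts give (2.4).

By (2.6), $\operatorname{Pred}(\delta)\ge\frac12\sum_i|\phi_i|(\delta^{(i)})^2$, which gives (2.5) for the modified gradient path. For the optimal path, use
$$\operatorname{Pred}(\delta)=\tfrac12\delta^T(B+\mu I)\delta+\tfrac12\mu\|\delta\|^2.\qquad\square$$

## 3. Algorithm

We state the method of [13] with exact Hessians.

**Initialization step**

Choose $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, an integer $M\ge0$, radii $0<\Delta_0\le\Delta_{\max}$, and factors $0<\theta_1<\theta_2\le1<\theta_3$. Put
$$\theta(\rho)=\begin{cases}\theta_1,&\rho\le\eta_1,\\ \theta_2,&\eta_1<\rho<\eta_2,\\ \theta_3,&\rho\ge\eta_2.\end{cases}$$
Choose one of the paths and a point $x_0$. Set $k=0$.

**Main step**

1. Evaluate $g_k=\nabla f(x_k)$ and $B_k=\nabla^2f(x_k)$. Stop if $g_k=0$.
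2. Compute the step $\delta_k$ of radius $\Delta_k$ on the chosen path.
3. Let $\bar f_k=\max\{f(x_j):\max\{0,k-M\}\le j\le k\}$. Take the first $\lambda_k$ among $1,\omega,\omega^2,\dots$ for which
$$f(x_k+\lambda_k\delta_k)\le\bar f_k+\beta\lambda_kg_k^T\delta_k. \tag{3.1}$$
4. Set $h_k=\lambda_k\delta_k$, $x_{k+1}=x_k+h_k$, and
$$\widehat\rho_k=\frac{\bar f_k-f(x_{k+1})}{\operatorname{Pred}(h_k)},\qquad \Delta_{k+1}=\min\{\theta(\widehat\rho_k)\Delta_k,\Delta_{\max}\}. \tag{3.2}$$
Increase $k$ by one and return to step 1.

**Remark 1.** In [13] each of the three factors may be taken from an interval. We fix them in advance, so the examples make no use of that freedom. We also omit the stopping tolerances in order to study limits. A run is *infinite* if it never stops in step 1.

**Remark 2.** Put $\bar\eta=\max\{2\beta,\eta_2\}<1$. Call a trial step $h=\lambda\delta_k$ *very successful* if
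$$f(x_k)-f(x_k+h)\ge\bar\eta\operatorname{Pred}(h).$$
By (2.4), such a step passes the test (3.1). If it is taken, then $\widehat\rho_k\ge\eta_2$, whatever the value of $M$.

## 4. Convergence Analysis

**Theorem 4.1.** *Let $f\in C^2(\mathbb R^n)$. Consider an infinite run in which $\{x_k\}$ is bounded and $\{f(x_k)\}$ converges. Then there is a stationary accumulation point at which the Hessian is*

(1) *positive semidefinite, if the optimal path is used;*

(2) *positive semidefinite or singular, if the modified gradient path is used.*

*In particular, this applies to every convergent infinite run, and to every bounded infinite run with $M=0$.*

*Proof.* Suppose that there is no such point. By compactness there is $c>0$ such that, for each large $k$, either $\|g_k\|\ge c$, or $B_k$ has a negative eigenvalue and $\kappa(B_k)\ge c$.

The matrices $B_k$ and the radii are bounded. Apply (2.3) in the first case and (2.5) in the second, and recall that $B_k\delta_k=-g_k$ for an interior step. With (2.4), we obtain $c_1>0$ such that for large $k$ and $0<\lambda\le1$,
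$$\|\delta_k\|\ge\min\{\Delta_k,c_1\},\qquad \operatorname{Pred}(\lambda\delta_k)\ge c_1\|\lambda\delta_k\|^2. \tag{4.1}$$

The error of the quadratic model is $o(\|h\|^2)$ as $h\to0$, uniformly in $k$. Hence there is $\bar s>0$ such that, for large $k$, every trial step of length at most $\bar s$ is very successful. The radius is then not reduced when $\Delta_k\le\bar s$, so $\inf_k\Delta_k>0$. Moreover, $\|h_k\|\ge\min\{\|\delta_k\|,\omega\bar s\}$ for large $k$. By (4.1), $\operatorname{Pred}(h_k)$ is bounded away from zero.

Since $f(x_k)$ converges, $\bar f_k-f(x_{k+1})\to0$. Thus $\widehat\rho_k\to0$, and $\Delta_{k+1}=\theta_1\Delta_k$ for all large $k$. This contradicts $\inf_k\Delta_k>0$. $\square$

## 5. Convergence to Singular Saddle Points

We now show that part (2) of Theorem 4.1 cannot be improved, even for polynomials.

**Theorem 5.1.** *Fix any values of the parameters in Section 3, and use the modified gradient path. For a symmetric matrix $H$ with a negative eigenvalue, the following are equivalent.*

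(1) *$H$ is singular.*

(2) *For some $C^2$ function, an infinite run converges to a point with Hessian $H$.*

(3) *For some coercive polynomial of degree eight, an infinite run converges to a stationary point with Hessian $H$, and $\lambda_k=1$ and $f(x_{k+1})<f(x_k)$ for all $k$.*

The basic example, in the variables $x=(y,z)$, is
$$f_\alpha(y,z)=\alpha y^4+W(z-y^2),\qquad W(w)=\tfrac14w^4-\tfrac12w^2,\qquad\alpha>0. \tag{5.1}$$
It is a bent and flattened version of the function $\frac12y^2+W(z)$ in [7]. It is coercive and has three stationary points: the global minimizers $(0,\pm1)$, and the origin, where the Hessian is $\operatorname{diag}(0,-1)$.

The iterates will descend the ridge $z\approx y^2$. Each step leaves the tangent line in the direction of negative curvature, but only by the amount by which the ridge bends. The model predicts a gain from this displacement which $f_\alpha$ does not deliver, and so the radius shrinks.

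Our first lemma constructs such a sequence for prescribed radii. It is a shadowing argument based on the Schauder–Tychonoff theorem [11]: a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

**Lemma 5.2.** *Let $\alpha>0$ and $0<\underline\sigma\le\frac14$. Let $a_k>0$ satisfy*
$$\underline\sigma a_k\le\Delta_k:=a_k-a_{k+1}\le\tfrac14a_k\qquad(k\ge0).$$
*If $a_0$ is sufficiently small, there are points $x_k\to0$ such that $h_k=x_{k+1}-x_k$ is the step of radius $\Delta_k$ on the modified gradient path of $f_\alpha$ at $x_k$. At each $x_k$ we have $\phi_1<-\frac12$ and $g^{(1)}\ne0$, and*
$$\begin{aligned}
f_\alpha(x_k)&=\alpha a_k^4+O(a_k^5),\\
-g_k^Th_k&=4\alpha a_k^3\Delta_k+O(a_k^5),\\
\operatorname{Pred}(h_k)&=\tfrac12\Delta_k^4+\alpha(4a_k^3\Delta_k-6a_k^2\Delta_k^2)+O(a_k^5).
\end{aligned} \tag{5.2}$$
*The bound on $a_0$ and the implied constants depend only on $\alpha$ and $\underline\sigma$.*

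*Proof.* Put $w=z-y^2$, $q=(-2y,1)^T$ and $e=(1,0)^T$. The gradient and Hessian are
$$g=4\alpha y^3e+W'(w)q,\qquad B=W''(w)qq^T+(12\alpha y^2-2W'(w))ee^T. \tag{5.3}$$
Near the origin the eigenvalues are simple. Choose smooth eigenvectors with $u^1(0)=(0,1)^T$ and $u^2(0)=e$. The function $p(x)=g(x)^Tu^1(x)$ vanishes at the origin and has gradient $(0,-1)^T$ there. Therefore $(y,p)$ are smooth local coordinates. In these coordinates define the rectangles
$$Q_k=\{|y-a_k|\le a_k^2,\ |p|\le a_k^4\}.$$

On $Q_k$ we have $\|x\|=O(a_k)$, so $e^Tu^1=O(a_k)$ and $q^Tu^1=1+O(a_k)$. Taking the scalar product of $g$ in (5.3) with $u^1$ gives $w=O(a_k^4)$. Hence $B=-qq^T+O(a_k^2)$, and
$$\phi_1=-1+O(a_k^2),\qquad u^1=(-2y,1)^T+O(a_k^2),\qquad u^2=(1,2y)^T+O(a_k^2). \tag{5.4}$$
Since $\det B=W''(w)(12\alpha y^2-2W'(w))$, we also have
$$\phi_2=12\alpha a_k^2+O(a_k^3),\qquad g^{(2)}=4\alpha a_k^3+O(a_k^4). \tag{5.5}$$

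Take any sequence $x_k\in Q_k$, with coordinates $(y_k,p_k)$. Put $h_k=x_{k+1}-x_k$ and $s_k=y_k-y_{k+1}=\Delta_k+O(a_k^2)$. In the original variables,
$$h_k=\big(-s_k,\ -2y_ks_k+s_k^2+O(a_k^4)\big)^T .$$
In the eigenvector basis at $x_k$ it follows that
$$h_k^{(1)}=\Delta_k^2+O(a_k^3),\qquad h_k^{(2)}=-\Delta_k+O(a_k^2),\qquad \|h_k\|=s_k+O(a_k^3). \tag{5.6}$$

For small $a_0$, the number
$$-\phi_2h_k^{(2)}/g^{(2)}=3\Delta_k/a_k+O(a_k)$$
lies in $[2\underline\sigma,\frac45]$. There is thus a unique $t_k>0$ with
$$h_k^{(2)}=\frac{e^{-\phi_2t_k}-1}{\phi_2}\,g^{(2)}, \tag{5.7}$$
and $t_k\ge2\underline\sigma/\phi_2\ge c\,a_k^{-2}$ for a constant $c>0$. Here and below, the eigenvalues and the gradient are evaluated at $x_k$. Define new coordinates by
$$y_k'=a_k-\sum_{j\ge k}(\|h_j\|-s_j),\qquad p_k'=\frac{\phi_1h_k^{(1)}}{e^{-\phi_1t_k}-1}. \tag{5.8}$$

Since $a_{j+1}\le(1-\underline\sigma)a_j$, the series converges uniformly and is $O(a_k^3)$. Also $p_k'\neq0$ by (5.6), and $|p_k'|=O(e^{-c/(2a_k^2)})$. For small $a_0$, therefore, (5.8) maps $\prod_kQ_k$ into itself. It is continuous in the product topology, so it has a fixed point.

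At the fixed point, subtracting the equations for $y_k$ and $y_{k+1}$ gives $\|h_k\|=\Delta_k$. The equation for $p_k=g^{(1)}$, together with (5.7), says that $h_k=\Gamma(t_k)$. Hence $h_k$ is the step of radius $\Delta_k$, and $g^{(1)}\ne0$. The estimates (5.2) follow from $w=O(a_k^4)$, $|p_k|\le a_k^4$ and (5.4)–(5.6). $\square$

It remains to find radii that the rule (3.2) reproduces. Dropping the error terms in (5.2) gives the scalar recursion
$$a_{k+1}=a_k-\Delta_k,\qquad\Delta_{k+1}=\theta(R_k)\Delta_k,\qquad R_k=\frac{a_l^4-a_{k+1}^4}{D_k}, \tag{5.9}$$
where $l=\max\{0,k-M\}$ and
$$D_k=\frac{\Delta_k^4}{2\alpha}+4a_k^3\Delta_k-6a_k^2\Delta_k^2 .$$
Because $\theta$ is discontinuous, we need a solution for which $R_k$ stays away from both thresholds. Put
$$\bar\sigma=\min\{\tfrac14,1-\theta_1\},\qquad \alpha_0=\frac{\eta_1}{2}\Big(\frac34\Big)^{4M}\Big(\frac{\bar\sigma}{2\theta_3}\Big)^4 .$$

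**Lemma 5.3.** *Let $0<\alpha\le\alpha_0$. There are $\underline\sigma>0$, $\epsilon>0$ and a positive solution of (5.9) with $\Delta_0=1$ such that, for all $k$,*
$$\underline\sigma\le\Delta_k/a_k\le\bar\sigma,\qquad \Delta_k\le1,\qquad |R_k-\eta_i|\ge\epsilon\quad(i=1,2).$$

*Proof.* Let $J=[1/\bar\sigma,\,1/\bar\sigma+1]$. We first prove the first two assertions for every $a_0\in J$. Put $\sigma_k=\Delta_k/a_k$. Then $\bar\sigma/2\le\sigma_0\le\bar\sigma$ and
$$\sigma_{k+1}=\frac{\theta(R_k)\sigma_k}{1-\sigma_k}.$$
Suppose that $\sigma_j\le\bar\sigma$ for $j\le k$. If $\sigma_k\le\bar\sigma/(2\theta_3)$, then $\sigma_{k+1}\le\bar\sigma$. Otherwise, since $a_l\le(4/3)^Ma_k$,
$$R_k\le2\alpha(4/3)^{4M}\sigma_k^{-4}\le\eta_1 ,$$
so $\sigma_{k+1}=\theta_1\sigma_k/(1-\sigma_k)\le\sigma_k$. Thus $\sigma_k\le\bar\sigma$ for all $k$, and $\Delta_k\le\bar\sigma a_1\le1$ for $k\ge1$.

Next,
$$R_k\ge\frac{1-(1-\sigma_k)^4}{\sigma_k^4/(2\alpha)+4\sigma_k-6\sigma_k^2},$$
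and the right side tends to one as $\sigma_k\to0$. Choose $\sigma'\in(0,\bar\sigma/2]$ such that $\sigma_k\le\sigma'$ implies $R_k\ge\eta_2$, and hence $\sigma_{k+1}>\sigma_k$. Then $\sigma_k\ge\underline\sigma:=\theta_1\sigma'$ for all $k$. In particular, we can fix $N$ such that, for all $k$ and all $a_0\in J$,
$$\Delta_{k+N}/\Delta_k\le(\bar\sigma/\underline\sigma)(1-\underline\sigma)^N\le\tfrac14 . \tag{5.10}$$

We now choose $a_0$. For the moment regard the radii as given and $a_0$ as a real variable, with $a_j=a_0-\sum_{i<j}\Delta_i$. For $\eta\in\{\eta_1,\eta_2\}$,
$$D_k(R_k-\eta)=(a_l^4-a_k^4)+(1-\eta)(a_k^4-a_{k+1}^4)+4\eta a_k\Delta_k^3-\eta\Big(1+\frac1{2\alpha}\Big)\Delta_k^4 .$$
The right side is a polynomial in $a_0$ whose derivative is at least $4\eta\Delta_k^3$ on the whole line. It has a unique real zero $c_{k,\eta}$. Along the solutions considered above, $0<D_k\le K\Delta_k^4$ for a constant $K$. So $R_k-\eta$ has the sign of $a_0-c_{k,\eta}$, and
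$$|R_k-\eta|\ge\frac{4\eta_1}{K}\,\frac{|a_0-c_{k,\eta}|}{\Delta_k}. \tag{5.11}$$

Given $\Delta_0,\dots,\Delta_k$, let $Z_k$ be the finite set of zeros $c_{j,\eta}$ with $k\le j<k+N$. We include both thresholds and all continuations of the radii by the factors $\theta_1,\theta_2,\theta_3$. By homogeneity, the normalized set
$$\Big(Z_k-\sum_{i<k}\Delta_i\Big)\Big/\Delta_k$$
depends only on the list of the last $\min\{k,M\}$ factors. There are finitely many such lists. Hence there is $\nu\in(0,1]$, independent of $k$ and of the factors, such that distinct points of $Z_k$ are at least $\nu\Delta_k$ apart.

For $k=0,N,2N,\dots$ we construct nested closed intervals $J_k\subset J$ of length $\nu\Delta_k$, such that all $a_0\in J_k$ generate the same radii $\Delta_0,\dots,\Delta_k$. Take any $J_0\subset J$ of length $\nu$.

Given $J_k$, its interior contains at most one point of $Z_k$, so one of its two open halves contains none. Let $J_k'$ be the closed middle half of that half. It has length $\nu\Delta_k/4$ and distance at least $\nu\Delta_k/8$ from $Z_k$. By induction on $j$, the signs of $R_j-\eta_i$ are constant on $J_k'$ for $k\le j<k+N$. Hence the radii up to $\Delta_{k+N}$ are constant there. By (5.10), $J_k'$ contains a closed interval $J_{k+N}$ of the required length.

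Take $a_0$ in the intersection of these intervals. If $k$ is a multiple of $N$ and $k\le j<k+N$, then
$$|a_0-c_{j,\eta}|\ge\nu\Delta_k/8\ge\nu\theta_3^{-N}\Delta_j/8 .$$
Now (5.11) gives the last assertion. $\square$

*Proof of Theorem 5.1.* Clearly (3) implies (2), and (2) implies (1) by Theorem 4.1. We prove that (1) implies (3).

First consider $f_\alpha$ with $0<\alpha\le\alpha_0$. Multiply all the numbers $a_k$ and $\Delta_k$ of Lemma 5.3 by a small common factor. This leaves $R_k$ unchanged. Let $x_k$ be the points given by Lemma 5.2. Since $\Delta_k\le a_k/4$,
$$a_k^4-a_{k+1}^4\ge\tfrac52a_k^3\Delta_k .$$
As $4\beta<2$, (5.2) shows that for a sufficiently small factor,
$$f_\alpha(x_k)-f_\alpha(x_{k+1})>-\beta g_k^Th_k>0\qquad\text{for all }k.$$
Thus every full step passes (3.1), and $\bar f_k=f_\alpha(x_l)$.

By (5.2) again, $\widehat\rho_k=R_k+O(a_0)$ uniformly in $k$. Take the factor so small that this error is less than $\epsilon/2$. Then $\theta(\widehat\rho_k)=\theta(R_k)$. The bound $\Delta_{\max}$ has no effect because $\Delta_k\le\Delta_0$. By induction, the algorithm started at $x_0$ generates exactly these points and radii.

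Now let $H$ be singular with least eigenvalue $-b<0$. After an orthogonal change of variables, $H=\operatorname{diag}(0,-b)\oplus H'$. For $L>0$ and $v\in\mathbb R^{n-2}$ put
$$f(y,z,v)=bL^2f_\alpha(y/L,z/L)+\tfrac12v^TH'v+\|v\|^4 .$$
This polynomial is coercive, has degree eight, and has a stationary point at the origin with Hessian $H$.

At $(Lx_k,0)$ the Hessian is block diagonal and the gradient has no $v$-component. The gradient does have a nonzero component along an eigenvector with negative eigenvalue. Hence there is no second leg, and the path is the planar path dilated by $L$. All actual and predicted reductions, and the products $g_k^Th_k$, are multiplied by $bL^2$. Thus $(Lx_k,0)$ is a run with radii $L\Delta_k$. Choose $L$ to obtain the prescribed initial radius. $\square$

**Remark 3.** The planar run passes all its tests with strict inequalities, and its steps depend continuously on the gradient and Hessian. Given any number of iterations, the same starting point and radius therefore keep $\phi_1<-\frac12$ for that many iterations on $f_\alpha+\tau y^2$, provided $\tau>0$ is small. These functions have only nondegenerate stationary points. So even for such functions, the time needed to leave the region $\phi_1<-\frac12$ cannot be bounded in terms of derivative bounds, the initial gap and the parameters alone.

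For smooth functions, the single starting point can be replaced by an open set.

**Corollary 5.4.** *Let $\Delta_0=\Delta_{\max}$, and let $H$ be symmetric and singular with a negative eigenvalue. There are a coercive $C^\infty$ function and an open ball of starting points from which the algorithm with the modified gradient path converges to a stationary point with Hessian $H$.*

*Proof.* Take the polynomial $f$ and the run $\{x_k\}$ just constructed. Choose a closed ball inside $\{x:\|x-x_0\|<\Delta_0\}$ that misses the closure of the run. Change $f$ smoothly inside this ball so that it equals $f(x_0)+\tau\|x-x_0\|^2$ on a smaller open ball, where $\tau>0$.

From any point of the smaller ball, the first step lands at $x_0$ with ratio one, and the radius stays at $\Delta_0$. The next $M$ reference values change by $O(\tau)$, and the later ones do not change. For small $\tau$ no decision of the original run is affected. $\square$

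## 6. An Example with Constant Radius

In Section 5 the radii tend to zero, and Corollary 5.4 uses a step that maps a whole ball to one point. Neither feature is needed to keep the iterates near strict saddles. The next construction borrows a familiar idea from switched systems [5]: alternating between unstable linear flows can produce a contraction.

**Theorem 6.1.** *Fix any values of the parameters with $\Delta_0=\Delta_{\max}$, and use the modified gradient path. There are a coercive $f\in C^\infty(\mathbb R^4)$ and a nonempty open set $U$ such that every run starting in $U$ is infinite and has the following properties.*

(1) *Every full step is very successful, and $\|h_k\|=\Delta_k=\Delta_0$.*

(2) *At every iterate, $\phi_1=-1$ is a simple eigenvalue and $g^{(1)}\ne0$.*

(3) *There are exactly two accumulation points, and both are strict saddles.*

*Proof.* By the scaling $L^2f(x/L)$ we may assume that $\Delta_0=2$. Choose $A\ge16$ with
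$$(A-7)/(A+11)>\bar\eta.$$
Let $d$ be a smooth function with $d(s)=12A^2$ for $s\ge\frac12$ and $d(s)=-1$ for $s\le-\frac12$. Take a coercive smooth function that satisfies, for $\|x\|\le3$,
$$f(s,y,z_1,z_2)=\tfrac12(A-s^2)y^2+\tfrac12d(s)z_1^2+\tfrac12d(-s)z_2^2 .$$

Name the stable and unstable coordinates by $(z_{\rm st},z_{\rm un})=(z_1,z_2)$ if $s>0$, and $(z_{\rm st},z_{\rm un})=(z_2,z_1)$ if $s<0$. Let $U$ be the open set defined by
$$0<|y|<\bar y,\qquad \big||s|-1\big|+|y|<\tfrac12,\qquad 0<|z_{\rm st}|<y^2,\qquad 0<|z_{\rm un}|<e^{-3/y^2}. \tag{6.1}$$
We show that, for small $\bar y$, the step $\delta$ of radius $2$ from any point of $U$ is very successful and ends in $U$. Implied constants below depend only on $A$.

Put $a=A-s^2$ and $m=1+4s^2/a$. On $U$ we have $\frac12<|s|<\frac32$ and $1\le m\le2$. The Hessian is block diagonal there. The coordinates $z_{\rm un}$ and $z_{\rm st}$ give the eigenvalues $\phi_1=-1$ and $\phi_4=12A^2$. In the variables $(s,y)$, the gradient and Hessian are
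$$\begin{pmatrix}-sy^2\\ ay\end{pmatrix},\qquad\begin{pmatrix}-y^2&-2sy\\-2sy&a\end{pmatrix}.$$
Consequently
$$\begin{aligned}
\phi_2&=-my^2+O(y^4),& u^2&=\big(1+O(y^2),\ 2sy/a+O(|y|^3)\big)^T,& g^{(2)}&=sy^2+O(y^4),\\
\phi_3&=a+O(y^2),& u^3&=\big(-2sy/a+O(|y|^3),\ 1+O(y^2)\big)^T,& g^{(3)}&=ay+O(|y|^3).
\end{aligned}$$
Since $z_{\rm un}\ne0$, property (2) holds on $U$, and $\delta=\Gamma(t)$ for a finite $t$, with $\|\delta\|=2$.

For $\tau\in[\frac14,2]$, formula (2.2) gives
$$\big|\Gamma(\tau/y^2)^{(2)}\big|=|s|\,\frac{e^{m\tau}-1}{m}+O(y^2).$$
For small $\bar y$ this is less than $1$ at $\tau=\frac14$ and greater than $2$ at $\tau=2$. Hence $t\le2/y^2$, and
$$|z_{\rm un}|e^t<e^{-1/y^2}. \tag{6.2}$$
The components of $\delta$ other than $\delta^{(2)}$ are therefore $O(|y|)$. It follows in turn that
$$\delta^{(2)}=-2\operatorname{sgn}s+O(y^2),\qquad t\ge\frac1{4y^2},\qquad \delta^{(3)}=-y+O(|y|^3).$$

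Denote the coordinates of $x+\delta$ by primes. Then
$$s'=s-2\operatorname{sgn}s+O(y^2),\qquad y'=-\frac{4|s|}{a}\,y+O(|y|^3). \tag{6.3}$$
Since $2/A\le4|s|/a\le7/A$, for small $\bar y$ we obtain
$$|y|/A\le|y'|\le8|y|/A\le|y|/2. \tag{6.4}$$
Also $\big||s'|-1\big|\le\big||s|-1\big|+O(y^2)$. Thus the first two conditions of (6.1) are preserved.

The sign of $s$ changes, so $z_1$ and $z_2$ exchange roles. Both remain nonzero. By (6.2), (6.4) and the lower bound on $t$,
$$|z_{\rm st}'|=e^t|z_{\rm un}|<e^{-1/y^2}\le y'^2,\qquad |z_{\rm un}'|=e^{-12A^2t}|z_{\rm st}|<e^{-3A^2/y^2}\le e^{-3/y'^2}.$$
Hence $x+\delta\in U$.

The variables $z_1,z_2$ contribute $O(y^4)$ to the actual and predicted reductions. Therefore
$$\begin{aligned}
\operatorname{Pred}(\delta)&=(\tfrac12a+2|s|+2m)y^2+O(y^4)\le(\tfrac12a+7)y^2+O(y^4),\\
f(x)-f(x+\delta)&\ge(\tfrac12a-32/A)y^2-O(y^4)\ge(\tfrac12a-2)y^2-O(y^4).
\end{aligned}$$
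As $a\ge A-3$, the ratio of actual to predicted reduction is at least $(A-7)/(A+11)-O(y^2)$. This exceeds $\bar\eta$ for small $\bar y$. By Remark 2 the full step is accepted and the radius stays at $\Delta_{\max}$. Induction proves (1) and (2).

Finally, (6.1) and (6.4) show that $y_k\to0$ geometrically and that both $z$-coordinates tend to zero. By (6.3), $s_{k+2}-s_k=O(y_k^2)$. Hence the even and odd iterates converge to two points $(s,0,0,0)$ with $\frac12\le|s|\le\frac32$ and opposite signs of $s$. Each is stationary, with Hessian eigenvalues $-1$, $0$, $A-s^2$ and $12A^2$. This proves (3). $\square$

**Remark 4.** Neither back tracking nor the nonmonotonic reference value plays a role in Theorem 6.1. The example therefore applies equally to the classical monotone trust region method with the modified gradient path.

**Remark 5.** All our examples have $g_k\to0$, in agreement with the first order theory of [13]. They concern exact arithmetic, and the set (6.1) is very thin near the saddles. The open sets have been obtained only for $C^\infty$ functions. Whether an open set of starting points can be trapped on a polynomial is not settled here.
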